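\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{{\mathrm{T}}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Real MDS Codes with Polynomial Condition Number for Coded Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding allows a federated learning server to recover the gradient from any $k$ of its $n$ clients. Maximum distance separable (MDS) codes do this with the least possible storage and upload. Over the real numbers, however, the known bounds on their worst-case condition number are exponential in $n$ once a constant fraction of the clients may straggle. This paper shows that the exponential loss is avoidable. For all $k<n$, we construct a real MDS array code in which all $\binom nk$ decoding matrices have condition number $O(n^7)$, with no extra storage and no extra responses. Its block length is $O(n^5\,n!)$. In a second construction, both the block length and the condition number are quasi-polynomial in $n$. Both codes use the fact that, when exactly $k$ clients respond, the absence of a client can activate a linear equation. A fixed code can therefore run a small program on the straggler pattern and supply the equations that this pattern needs. As an application, we obtain coded federated linear regression with exact gradients and mutual information differential privacy (MI-DP) against colluding clients, in which the conditioning of the code costs only $O(\log n)$ bits of precision.
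\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that remain with many clients. Each epoch lasts as long as the slowest client that the server waits for, and dropping the slow clients biases the model. Coded federated learning \cite{CFL} addresses this by distributing coded data before training. The stochastic scheme of Sun \emph{et al.} \cite{SCFL} forms the coded data from real random combinations and Gaussian noise. Its gradient estimates are unbiased, but their variance grows with the noise, so that stronger privacy slows convergence.

Exact gradients can be obtained from maximum distance separable (MDS) codes \cite{Lee}, which also provide privacy through secret sharing \cite{LCC,Schlegel}. The private schemes work over finite fields and require quantized data. Their analog versions work in floating point \cite{ALCC,Sharma}, where the decoder amplifies rounding errors by a condition number. Making this number small for every straggler pattern is a basic problem of coded computing.

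Fahim and Cadambe \cite{FC} obtained the bound $O(n^{2(n-k)})$ for $n$ clients and recovery threshold $k$. Ramamoorthy and Tang \cite{RT} improved it to $O(n^{n-k+5.5})$ with codes whose symbols are vectors. These bounds are polynomial only when the number of stragglers is constant. Convolutional codes \cite{Das} give up exact storage optimality in exchange for stability. Random codes \cite{Chen,Fickus} are stable if the decoder has surplus equations. Without a surplus, each decoding matrix is square, and its probability of being $\delta$-close to singular is of order at least $\delta$. A union bound over $\binom nk$ patterns then gives only an exponential guarantee. To our knowledge, no published real MDS code has a subexponential guarantee at a fixed rate $k/n\in(0,1)$. For scalar codes with $n=2k-1$, Balan and Wang \cite{BW} conjectured that none exists.

In this paper, we construct real MDS array codes with condition number $O(n^7)$ at every rate (Theorem~\ref{thm:poly}). Polynomial growth is necessary (Proposition~\ref{prop:lower}). The block length of these codes is factorial, and we give a second family whose block length and condition number are both quasi-polynomial (Theorem~\ref{thm:quasi}). We then derive convergence and privacy guarantees for federated linear regression (Theorem~\ref{thm:fl}).

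Several ideas come from complexity theory. Detecting an absent client by counting the others is Berkowitz's pseudo-complement for slice functions \cite{Slice}. Sharing one computation among many copies is in the spirit of amortized branching programs \cite{Potechin}. The second family uses Barrington's theorem \cite{Barrington}, and repairs along lines as in the local decoding of Reed--Muller codes \cite{LDC}.

\section{System Model}

\subsection{Federated Learning for Linear Regression}

Client $i\in[n]$ holds features $\mathbf X^{(i)}\in\R^{l_i\times d}$ and labels $\mathbf Y^{(i)}\in\R^{l_i\times o}$, with entries in $[-1,1]$. With $\mathbf X,\mathbf Y$ denoting the stacked data, the server minimizes $f(\mathbf W)=\frac12\|\mathbf X\mathbf W-\mathbf Y\|_{\mathrm F}^2$. Put $\bm\Phi^{(i)}\triangleq\mathbf X^{(i)\TT}[\mathbf X^{(i)},\mathbf Y^{(i)}]$ and $\bm\Phi\triangleq\sum_i\bm\Phi^{(i)}$. Then
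\begin{equation}
\nabla f(\mathbf W)=\bm\Phi\bar{\mathbf W},\qquad
\bar{\mathbf W}\triangleq[\mathbf W^\TT,-\mathbf I_o]^\TT .
\end{equation}
In each epoch, the server uses the first $k$ responses, which may come from any set $S$ of $k$ clients. Up to $t<k$ clients may collude.

\subsection{Codes and Numerical Stability}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and the constants in $O(\cdot)$ are absolute.

\begin{definition}
An $(n,k,\ell)$ \emph{MDS code} is a subspace $\mathcal C\subseteq(\R^\ell)^n$ of dimension $k\ell$ in which every codeword is determined by any $k$ of its $n$ blocks. Its \emph{block length} is $\ell$, and its \emph{condition number} is
\begin{equation}
\kappa\triangleq\max_{|S|=k}\ \max_{\bm c\in\mathcal C\setminus\{0\}}\frac{\|\bm c\|}{\|\bm c_S\|}.
\end{equation}
\end{definition}

Let $\mathbf G$ be a generator matrix with orthonormal columns, and let $\mathbf G_S$ consist of its row blocks in $S$. Then $\|\mathbf G_S\|\le1$ and $\|\mathbf G_S^{-1}\|\le\kappa$, so $\kappa$ bounds the usual condition number of every decoding matrix. The map $\mathbf P_S\triangleq\mathbf G\mathbf G_S^{-1}$ from $\bm c_S$ to $\bm c$ has norm at most $\kappa$. By dimension counting, neither fewer nor shorter blocks can determine a message of length $k\ell$.

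\section{Stable Coded Federated Learning}

\subsection{Coded Data and Gradient Computation}\label{sec:protocol}

The protocol applies ramp secret sharing \cite{Ramp} to $\bm\Phi$. Sharing Gram matrices for FL is due to Schlegel \emph{et al.} \cite{Schlegel}. Take an $(n+k-t,k,\ell)$ MDS code, and let $\mathcal D$ be its last $k-t$ positions. We assume that $(k-t)\ell$ divides $d$. A direct sum of copies of a code has the same $\kappa$, so we may take $d=(k-t)\ell$.

Before training, client $j$ draws a standard Gaussian matrix $\mathbf Z^{(j)}\in\R^{t\ell\times(d+o)}$. It forms the matrix $\mathbf C^{(j)}$ whose columns are codewords and which equals $\bm\Phi^{(j)}$ on $\mathcal D$ and $\sigma\mathbf Z^{(j)}$ on $[t]$. It sends block $i$ to client $i$ over a private channel, and client $i$ keeps $\mathbf C_i\triangleq\sum_j\mathbf C^{(j)}_i$.

In each epoch, client $i$ returns $\mathbf C_i\bar{\mathbf W}$. The server applies $\mathbf P_S$ and reads $\nabla f(\mathbf W)$ on $\mathcal D$. Each client stores a $1/(k-t)$ fraction of the size of $\bm\Phi$ and uploads the same fraction of a gradient.

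It remains to construct the code. From now until Section~\ref{sec:fl}, $n$ denotes its number of blocks, and we call every block a client. The repetition code handles $k=1$ with $\kappa=\sqrt n$, so let $2\le k<n$.

\subsection{The Base Matrix}

We start from a random matrix that stably determines all but a few coordinates. Set
\begin{gather*}
p\triangleq900n^3,\qquad h\triangleq4np,\qquad b\triangleq h+2p,\\
q\triangleq(n+2k)p,\qquad\alpha\triangleq100n^2,\qquad\beta\triangleq60n.
\end{gather*}
Let $\Gam\in\R^{nb\times(kb+p)}$ have row blocks $\Gam_1,\dots,\Gam_n$ of height $b$. For $T\subseteq[n]$ with $|T|\in\{k-1,k\}$, stack the blocks in $T$. Denote the first $|T|b-p$ columns of the result by $\Gam'_T$ and the next $2p$ columns by $\Gam''_T$. Define
\[
\mathcal N_T\triangleq\{\bm v\in\R^{2p}:\Gam''_T\bm v\in\im\Gam'_T\}.
\]

\begin{lemma}\label{lem:base}
There is a matrix $\Gam$ with $\|\Gam\|\le1$ and dyadic entries of $O(\log n)$ bits such that, for every such $T$, we have $\dim\mathcal N_T=p$ and, for all $\bm x,\bm v$,
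\begin{align}
\|\bm x\|&\le\alpha\big(\|\Gam'_T\bm x+\Gam''_T\bm v\|+\|\bm v\|\big),\label{eq:b1}\\
\dist(\bm v,\mathcal N_T)&\le\beta\,\|\Gam'_T\bm x+\Gam''_T\bm v\|.\label{eq:b2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:base}.
\end{proof}

View $\R^h$ as $n$ slots, each equal to $\R^{2p}\times\R^{2p}$. For $|S|=k$, let $\mathcal E_S\subseteq\R^h$ be the direct sum whose component in slot $i$ is
\begin{equation}\label{eq:E}
\mathcal N_{S\setminus\{i\}}\times\R^{2p}\ \ \text{if }i\in S,\qquad
\{0\}\times\mathcal N_S\ \ \text{if }i\notin S.
\end{equation}
This space will describe what the base matrix leaves undetermined. It depends on $S$, but its dimension $3pk+p(n-k)=q$ does not.

The code uses $N$ copies of this structure. Copy $\nu\in[N]$ is assigned a permutation $\pi_\nu$ of $[n]$, and we write
\[
\mathcal R_S\triangleq\bigoplus_{\nu=1}^N\mathcal E_{\pi_\nu(S)}\subseteq\R^{Nh}.
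\]

\subsection{Switching Programs}

We need $Nq$ further equations that are well conditioned on $\mathcal R_S$. They may depend on $S$ in the following restricted way.

\begin{definition}\label{def:program}
A \emph{switching program} of length $L$ consists of matrices $\mathbf J\in\R^{w\times Nh}$ and $\mathbf Q\in\R^{Nq\times w}$ of norm at most one, for some $w$, and of $L$ steps. Step $j$ has an owner $i_j\in[n]$, a nonempty set $I_j\subseteq[w]$, and two $w\times w$ permutation matrices $\mathbf U_j^0,\mathbf U_j^1$ that fix all coordinates outside $I_j$. The \emph{load} $\sum_{j:i_j=i}|I_j|$ of every client $i$ must equal $Nh$. If $x_i$ is the indicator of $i\in S$, the program computes
\[
\mathbf K_S\triangleq\mathbf Q\,\mathbf U_L^{x_{i_L}}\cdots\mathbf U_1^{x_{i_1}}\mathbf J .
\]
For $\Lambda\ge1$, it is \emph{$\Lambda$-stable} if $\|\bm e\|\le\Lambda\|\mathbf K_S\bm e\|$ whenever $|S|=k$ and $\bm e\in\mathcal R_S$.
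\end{definition}

\subsection{The Code}\label{sec:code}

Fix a $\Lambda$-stable program, and put
\[
\gamma\triangleq\frac1{32\Lambda},\qquad
\eta_1\triangleq\frac{\gamma}{\beta\sqrt L},\qquad
\eta_2\triangleq\frac{\gamma}{\alpha\sqrt L}.
\]
The input $\bm u$ of the encoder has one \emph{cell} for each pair $(\nu,i)\in[N]\times[n]$. A cell consists of vectors $\bm a_{\nu,i},\bm r_{\nu,i},\bm s_{\nu,i},\bm g_{\nu,i}$ of lengths $(k-1)b-p$, $2p$, $h$, and $2p$. These lengths sum to $kb+p$.

\emph{Shares.} For each cell $(\nu,i)$, every client $i'\ne i$ stores
\begin{equation}\label{eq:share}
\Gam_{\pi_\nu(i')}\,\big(\bm a_{\nu,i},\ \bm r_{\nu,i},\ \eta_1\bm s_{\nu,i},\ \eta_1\eta_2\bm g_{\nu,i}\big).
\end{equation}

\emph{Switches.} Let $\bm e_\nu\in\R^h$ contain $(\bm r_{\nu,i},\bm g_{\nu,i})$ in slot $\pi_\nu(i)$, and let $\bm e\triangleq(\bm e_\nu)_\nu$. For each $i$, cut $(\bm s_{\nu,i})_\nu\in\R^{Nh}$ into pieces $\bm s^{(j)}\in\R^{I_j}$, one for each step $j$ owned by $i$. The load condition makes this possible. Regard these pieces as vectors in $\R^w$, and define
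\begin{equation}\label{eq:z}
\bm z_0\triangleq\mathbf J\bm e,\qquad
\bm z_j\triangleq\mathbf U_j^0\bm z_{j-1}+\bm s^{(j)}.
\end{equation}
The vector
\begin{equation}\label{eq:m}
\bm m^{(j)}\triangleq\bm z_j-\mathbf U_j^1\bm z_{j-1}
\end{equation}
is supported on $I_j$, and client $i_j$ stores these $|I_j|$ entries.

\emph{Constraint.} Call $\bm u$ \emph{admissible} if $\mathbf Q\bm z_L=0$. The code $\mathcal C$ is the set of stored vectors of all admissible inputs.

Every client stores $\ell\triangleq N((n-1)b+h)=N(nb-2p)$ numbers. The admissible inputs form a subspace of dimension at least
\begin{equation}\label{eq:dim}
Nn(kb+p)-Nq=Nk(nb-2p)=k\ell .
\end{equation}

The mechanism is as follows. If client $i$ responds, the server sees $\bm m^{(j)}$, which links $\bm z_j$ to $\mathbf U_j^1\bm z_{j-1}$. If it does not, then $k$ other clients respond, and their shares approximately reveal $\bm s^{(j)}$, which links $\bm z_j$ to $\mathbf U_j^0\bm z_{j-1}$. The fixed constraint thus acts as the equation $\mathbf K_S\bm e=0$. The weights $\eta_1,\eta_2$ limit the feedback between $\bm e$ and the switches.

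\section{Theoretical Analysis}

\subsection{Stability Analysis}

\begin{lemma}\label{lem:main}
The code of Section~\ref{sec:code} is an $(n,k,\ell)$ MDS code with $\ell=O(n^5N)$ and
\[
\kappa=O\big((n^2+\sqrt L)\,n^4L\Lambda^3\big).
\]
\end{lemma}

\begin{proof}
Fix $|S|=k$ and an admissible $\bm u$. Let $y$ be the norm of everything stored by $S$, and put
\[
E\triangleq\|\bm e\|,\qquad H\triangleq\frac{\beta}{\eta_1\eta_2}=\frac{\alpha\beta^2L}{\gamma^2}.
\]
We write $\bm a,\bm r,\bm s,\bm g$ for concatenations over all cells. The subscripts ``in'' and ``out'' restrict them to cells with $i\in S$ and $i\notin S$. Bounds for single cells are combined by the triangle inequality in $\ell_2$.

\emph{Step 1: the shares.} In a cell with $i\notin S$, the server sees the rows $T=\pi_\nu(S)$. Here $\Gam'_T$ acts on $(\bm a,\bm r,\eta_1\bm s)$ and $\Gam''_T$ acts on $\eta_1\eta_2\bm g$. By \eqref{eq:b1},
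\begin{equation}\label{eq:out}
\|(\bm a,\bm r,\eta_1\bm s)_{\rm out}\|\le\alpha(y+\eta_1\eta_2E).
\end{equation}
In a cell with $i\in S$, it sees the rows $T=\pi_\nu(S\setminus\{i\})$. Here $\Gam'_T$ acts on $\bm a$ and $\Gam''_T$ acts on $\bm r$. Since $\|\Gam\|\le1$, the vectors $\Gam'_T\bm a_{\nu,i}+\Gam''_T\bm r_{\nu,i}$ of these cells have total norm at most
\[
y'\triangleq y+\eta_1\|\bm s\|+\eta_1\eta_2E .
\]
Hence
\begin{equation}\label{eq:in}
\|\bm a_{\rm in}\|\le\alpha(y'+E).
\end{equation}
Now compare $\bm e$ with \eqref{eq:E}. Use \eqref{eq:out} for $\bm r_{\rm out}$, and \eqref{eq:b2} for $\bm g_{\rm out}$ and $\bm r_{\rm in}$. The vector $\bm g_{\rm in}$ is unrestricted. This gives
\begin{equation}\label{eq:dist}
\dist(\bm e,\mathcal R_S)\le\alpha(y+\eta_1\eta_2E)+Hy+\beta y'.
\end{equation}

\emph{Step 2: the switches.} By \eqref{eq:z} and \eqref{eq:m}, we have $\bm z_j=\mathbf U_j^{x_{i_j}}\bm z_{j-1}+\bm\xi_j$, where $\bm\xi_j=\bm m^{(j)}$ if $i_j\in S$ and $\bm\xi_j=\bm s^{(j)}$ otherwise. The Cauchy--Schwarz inequality and \eqref{eq:out} yield
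\begin{equation}\label{eq:Xi}
\Xi\triangleq\sum_j\|\bm\xi_j\|\le\sqrt L\,(y+\|\bm s_{\rm out}\|)\le Hy+\gamma E .
\end{equation}
Permutations preserve norms and $\mathbf Q\bm z_L=0$. Therefore $\|\mathbf K_S\bm e\|\le\Xi$, and $\|\bm z_j\|\le E+\Xi$ for all $j$. Using \eqref{eq:z} and \eqref{eq:m} again,
\begin{equation}\label{eq:sm}
\max\big\{\|\bm s\|,\ \|(\bm m^{(j)})_j\|\big\}\le2\sqrt L\,(E+\Xi).
\end{equation}

\emph{Step 3: the feedback.} By \eqref{eq:Xi} and \eqref{eq:sm},
\[
\beta y'\le\beta y+2\gamma(E+\Xi)+\gamma E\le Hy+5\gamma E .
\]
Thus \eqref{eq:dist} gives $\dist(\bm e,\mathcal R_S)\le3Hy+6\gamma E$. Apply $\Lambda$-stability to the projection of $\bm e$ onto $\mathcal R_S$. Since $\|\mathbf K_S\|\le1$,
\[
E\le2\Lambda\big(\|\mathbf K_S\bm e\|+\dist(\bm e,\mathcal R_S)\big)\le8\Lambda Hy+\tfrac7{16}E .
\]
Consequently $E$, $\Xi$, and $y'$ are all $O(\Lambda Hy)$. By \eqref{eq:out}, \eqref{eq:in}, and \eqref{eq:sm}, both $\|\bm u\|$ and $\|(\bm m^{(j)})_j\|$ are $O((\alpha+\sqrt L)\Lambda Hy)$. The shares \eqref{eq:share} have total norm at most $\|\bm u\|$, so the whole codeword obeys the same bound. This is the claimed bound on $\kappa$.

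Finally, $y=0$ implies $\bm u=0$, so the admissible inputs map injectively to $\R^{k\ell}$. Together with \eqref{eq:dim}, this shows that $\mathcal C$ has dimension $k\ell$ and is MDS.
\end{proof}

The spaces $\mathcal E_S$ depend on $S$ in a complicated way, while a program may read each client only once per coordinate of $\bm e$. If every permutation is used as a copy, however, changing $S$ merely reorders the summands of $\mathcal R_S$. A short program can undo this reordering.

\begin{theorem}\label{thm:poly}
For all $1\le k<n$, there is a real $(n,k,\ell)$ MDS code with $\kappa=O(n^7)$ and $\ell=O(n^5\,n!)$.
\end{theorem}

\begin{proof}
Index the $N=n!$ copies by the permutations $\pi$ of $[n]$, and assign $\pi$ to copy $\pi$. Let $c_i$ be the cycle $1\to2\to\dots\to i\to1$, and put $\tau_S\triangleq c_n^{x_n}\circ\dots\circ c_1^{x_1}$. By induction on $i$, the permutation $c_i^{x_i}\circ\dots\circ c_1^{x_1}$ fixes all points above $i$ and maps $S\cap[i]$ onto an initial segment. Hence $\tau_S(S)=[k]$.

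Take $w=Nh$, $\mathbf J=\mathbf I$, and $L=n$. Step $i$ is owned by client $i$ and has
\[
I_i=[w],\qquad\mathbf U_i^0=\mathbf I,\qquad(\mathbf U_i^1\bm z)_\pi=\bm z_{\pi\circ c_i}.
\]
Every load is $Nh$. Let $\mathbf Q$ be block diagonal, where the rows of block $\pi$ are an orthonormal basis of $\mathcal E_{\pi([k])}$.

After the $n$ steps, position $\pi$ contains $\bm e_{\pi\circ\tau_S}$. If $\bm e\in\mathcal R_S$, this vector lies in $\mathcal E_{\pi(\tau_S(S))}=\mathcal E_{\pi([k])}$. Thus $\|\mathbf K_S\bm e\|=\|\bm e\|$, and Lemma~\ref{lem:main} applies with $\Lambda=1$ and $L=n$.
\end{proof}

No block length can improve on polynomial growth.

\begin{proposition}\label{prop:lower}
Every $(n,k,\ell)$ MDS code with $k<n$ has $\kappa\ge\frac12\sqrt{k(n-k)}$.
\end{proposition}

\begin{proof}
Choose $S$ to minimize $|\det\mathbf G_S|$, and write $\mathbf P=\mathbf P_S$. For $i\notin S$ and $j\in S$, its block $\mathbf P_{ij}$ satisfies
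\[
|\det\mathbf P_{ij}|=|\det\mathbf G_{(S\setminus\{j\})\cup\{i\}}|\,/\,|\det\mathbf G_S|\ge1 .
\]
Pick the pair with the smallest value, say $\rho^\ell$. Put $\mathbf A\triangleq\mathbf P_{\cdot j}\mathbf P_{ij}^{-1}\mathbf P_{i\cdot}$, using block column $j$ and block row $i$. For a codeword $\bm c$, we have $\mathbf A\bm c_S=\bm c-\bm c'$, where the codeword $\bm c'$ agrees with $\bm c$ on $S\setminus\{j\}$ and vanishes at $i$. So $\|\mathbf A\|\le2\kappa$. The geometric mean of the $\ell$ nonzero singular values of $\mathbf A$ is
\[
\rho^{-1}\det(\mathbf P_{\cdot j}^\TT\mathbf P_{\cdot j})^{1/(2\ell)}\det(\mathbf P_{i\cdot}\mathbf P_{i\cdot}^\TT)^{1/(2\ell)}.
\]
By Minkowski's determinant inequality, this is at least $\rho\sqrt{(n-k)k}$.
\end{proof}

\subsection{Block Length Analysis}

The factorial in Theorem~\ref{thm:poly} comes only from the number of copies. To reduce it, we give each copy its own fixed set of $q$ equations, and use the switches to repair the copies whose equations are nearly singular. There are too few switches to inspect every copy. We therefore place the copies on a grid and let their equations vary polynomially, so that the singular copies on a line can be found by root finding.

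\begin{lemma}\label{lem:grid}
There is an absolute constant $c$ such that, for all large $n$ and all $2\le k<n$, a $\Lambda$-stable program of length $L$ on $N$ copies exists with $N,L,\Lambda\le2^{O(\log^cn)}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

\begin{theorem}\label{thm:quasi}
There is an absolute constant $c$ such that, for all $1\le k<n$, a real $(n,k,\ell)$ MDS code exists with $\ell,\kappa\le2^{O(\log^cn)}$.
\end{theorem}
\begin{proof}
For large $n$, combine Lemmas~\ref{lem:main} and \ref{lem:grid}. Theorem~\ref{thm:poly} covers the remaining values.
\end{proof}

\subsection{Convergence and Privacy Analysis}\label{sec:fl}

We return to the protocol of Section~\ref{sec:protocol}. A mechanism satisfies $\epsilon$-MI-DP \cite{MIDP} if, for every data distribution, the mutual information between any one sample and the output, given the other samples, is at most $\epsilon$ nats. As in \cite{SCFL}, the guarantee concerns the sharing of coded data. It does not cover the models and gradients exchanged during training.

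\begin{theorem}\label{thm:fl}
Run the protocol with a code of condition number $\kappa$ and with $\sigma^2=\kappa^2d(d+o)/(2\epsilon)$.
\begin{enumerate}
\item The blocks that a client sends to any $t$ other clients satisfy $\epsilon$-MI-DP.
\item Let the eigenvalues of $\mathbf X^\TT\mathbf X$ lie in $[\mu,\zeta]$ with $\mu>0$, and let the $k$ responses in each epoch have total error at most $\xi$ in Frobenius norm. For every sequence of stragglers, gradient descent with step size $1/\zeta$ satisfies
\[
\Delta_R\le(1-\mu/\zeta)^R\Delta_0+\frac{\kappa^2\xi^2}{2\mu},
\]
where $\Delta_R\triangleq f(\mathbf W^{(R)})-\min f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T$ be the colluding set. Decoding from $\mathcal D\cup T$ gives
$\sigma\mathbf Z^{(j)}=\mathbf P'\bm\Phi^{(j)}+\mathbf P''\mathbf C^{(j)}_T$ with $\|\mathbf P'\|\le\kappa$. The square matrix $\mathbf P''$ is invertible, because a codeword vanishing on $\mathcal D\cup[t]$ is zero. Hence $\mathbf C_T^{(j)}$ is a function of $\sigma\mathbf Z^{(j)}-\mathbf P'\bm\Phi^{(j)}$. Given the other samples, this is a Gaussian channel with input energy at most $\kappa^2d(d+o)$. Its mutual information is at most that energy divided by $2\sigma^2$, which proves the first claim.

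The decoded gradient has error at most $\kappa\xi$. Smoothness gives
\[
\Delta_{R+1}\le\Delta_R-\frac{\|\nabla f(\mathbf W^{(R)})\|_{\mathrm F}^2}{2\zeta}+\frac{\kappa^2\xi^2}{2\zeta}.
\]
The second claim follows from $\|\nabla f(\mathbf W^{(R)})\|_{\mathrm F}^2\ge2\mu\Delta_R$.
\end{proof}

\begin{remark}
Privacy affects convergence only through the rounding error $\xi$. The code multiplies this error by at most $\kappa^3$: once through $\sigma$, once in encoding, and once in decoding. With Theorem~\ref{thm:poly}, these factors cost $O(\log n)$ bits of precision for all $t<k\le n$. The bounds of \cite{FC,RT} correspond to $\Theta(n\log n)$ bits when a constant fraction of the clients straggle.
\end{remark}

\begin{remark}
The codes also stabilize gradient coding \cite{YeAbbe}, which applies to arbitrary losses. Suppose that there are $s$ stragglers and that each data part is held by $s+m$ clients. Use an $(n+m,n-s,\ell)$ code. Encode each partial gradient as the codeword that carries it on the last $m$ positions and vanishes at the $n-s-m$ clients lacking that part. Each client uploads the sum of its blocks, which has $1/m$ of the gradient's length. This attains the optimal tradeoff of \cite{YeAbbe}, with all encoding and decoding maps of norm at most $\kappa$.
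\end{remark}

\section{Conclusions}

Real MDS array codes can have polynomial condition number at every rate, and quasi-polynomial condition number at quasi-polynomial block length. The optimal recovery threshold is therefore compatible with numerical stability in coded federated linear regression. These are existence results, and the block lengths are too large for practical use. It remains open whether the block length and the condition number can both be polynomial, and what the optimal exponent in Theorem~\ref{thm:poly} is. The scalar conjecture of \cite{BW} is not settled here.

\appendices

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}

The singular values of an $a\times a'$ standard Gaussian matrix with $a\ge a'$ lie within $\sqrt{a'}+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$ \cite[Thm.~II.13]{DS}. Take $x=3\sqrt n=\sqrt p/(10n)$ and $\Gam=\mathbf Z/(4\sqrt{nb})$, where $\mathbf Z$ is standard Gaussian. Note that $\sqrt{nb}\le n\sqrt{5p}$.

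Let $\bm\Pi_T$ project onto $(\im\Gam'_T)^\perp$. Given $\Gam'_T$, the matrix $\bm\Pi_T\Gam''_T$ is a scaled $p\times2p$ Gaussian matrix in a basis of that space. A union bound over at most $2^{n+1}+1$ events shows that, with positive probability, $\|\Gam\|\le3/4$ and, for all $T$,
\begin{align*}
\smin(\Gam'_T)&\ge\frac{p/(2\sqrt{nb})-x}{4\sqrt{nb}}\ge\frac1{90n^2},\\
\sigma_p(\bm\Pi_T\Gam''_T)&\ge\frac{(\sqrt2-1)\sqrt p-x}{4\sqrt{nb}}\ge\frac1{30n}.
\end{align*}
Round the entries to $O(\log n)$ bits so that $\Gam$ moves by at most $10^{-5}n^{-3}$ in norm. Each $\bm\Pi_T$ then moves by at most $10^{-3}/n$, and the two singular values remain at least $1/\alpha$ and $1/\beta$. The first bound gives \eqref{eq:b1}. The second gives $\dim\mathcal N_T=p$ and \eqref{eq:b2}, because $\mathcal N_T=\ker(\bm\Pi_T\Gam''_T)$.

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

We use three known facts.
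\begin{itemize}
\item[(F1)] If $\mathbf A$ is a fixed $q\times q$ matrix and $\mathbf Z$ is standard Gaussian, then $\Pr[\smin(\mathbf A+\rho\mathbf Z)\le\delta]\le2.35\sqrt q\,\delta/\rho$ \cite[Thm.~3.3]{SST}.
\item[(F2)] Boolean circuits of fan-in two and depth polylogarithmic in the input size can perform rational arithmetic and comparisons, compute characteristic polynomials and inverses of rational matrices \cite{Det}, and approximate all roots of an integer polynomial to within $1$ \cite{Neff}.
\item[(F3)] For a Boolean function $\varphi$ with such a circuit of depth $\Delta$, there are at most $4^\Delta$ instructions, each selecting one of two permutations of $[5]$ according to one input bit, whose product is the identity if $\varphi=0$ and the cycle $(1\,2\,3\,4\,5)$ if $\varphi=1$ \cite{Barrington}.
\end{itemize}

\emph{Step 1: the grid.} Let $D\triangleq\lceil\log_22n\rceil$. Let $M$ be a power of two with $n^5\le M\le2^n$, to be fixed in Step 4, and put $B\triangleq M^{3D}$. As $n$ is large, we have $q\le h\le M$ and $4\le D\le n/2$.

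Index the $N=M^{2D}$ copies by $\theta\in[M]^{2D}$, and give each the identity permutation. Fix $2n$ distinct $D$-element subsets $v$ of $[2D]$, called \emph{directions}. The \emph{line} through $\theta$ in direction $v$ consists of the grid points $\theta+j\bm1_v$ with $j\in\mathbb Z$. The first point of a line has $\theta_a=1$ for some $a\in v$, so there are at most $2nDM^{2D-1}$ lines.

Take independent standard Gaussian $q\times h$ matrices $\bm\Theta_I$ for $I\subseteq[2D]$ and $\bm\Psi_v$ for each direction. Define
\[
\bm\Theta(\theta)\triangleq\sum_{I\subseteq[2D]}\bm\Theta_I\prod_{a\in I}\theta_a,\qquad
\mathbf F_S(\theta)\triangleq\bm\Theta(\theta)\mathbf E_S,
\]
where the columns of $\mathbf E_S$ are an orthonormal basis of $\mathcal E_S$. We claim that, with positive probability, $\|\bm\Theta_I\|,\|\bm\Psi_v\|\le M/2$ for all $I,v$, and the following hold for all $S$ and $\theta$.
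\begin{itemize}
\item[(P1)] Fewer than $n$ of the lines through $\theta$ contain a point $\theta'\ne\theta$ with $\smin(\mathbf F_S(\theta'))\le2B^{-1}$.
\item[(P2)] Fewer than $n$ directions satisfy
\[
\smin\big(\mathbf F_S(\theta)+B^{-3}\bm\Psi_v\mathbf E_S\big)\le2B^{-3}M^{-5}.
\]
\end{itemize}

The norm bounds hold with probability tending to one. For (P1), fix $n$ directions and a point $\theta+j_v\bm1_v$ with $j_v\ne0$ in each. The multilinear polynomial $j_v^{-D}\prod_{a\in v}(y_a-\theta_a)$ in the variables $y_a$ equals one at the point for $v$. It vanishes at the other $n-1$ points, since no direction contains another. Its coefficient vector has norm at most $2M^D$. Hence the map from coefficients to values at the $n$ points has a right inverse of norm at most $2\sqrt nM^D\le1/\rho$, where $\rho\triangleq M^{-D-1}$.

It follows that each entry of $\mathbf F_S$, evaluated at these points, has covariance at least $\rho^2\mathbf I_n$. Different entries are independent. The $n$ matrices are thus distributed as the sum of a jointly Gaussian family and of independent standard Gaussian matrices multiplied by $\rho$. Condition on the former. By (F1), all $n$ smallest singular values are at most $2B^{-1}$ with probability at most $M^{-3n}$. There are at most $2^nM^{2D}4^nM^n\le(8M^2)^n$ choices of $S$, $\theta$, directions, and points. So (P1) fails with probability at most $(8/M)^n$.

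For (P2), condition on the $\bm\Theta_I$. By (F1), the directions satisfy the displayed inequality independently, each with probability at most $M^{-3}$. The same union bound applies, and the claim follows.

Fix such matrices and round their entries to multiples of $B^{-6}$. This moves every $\bm\Theta(\theta)$ and $\bm\Psi_v$ by at most $B^{-5}$. Afterwards, $\|\bm\Theta(\theta)\|\le B$ and $\|\bm\Psi_v\|\le M$, and (P1) and (P2) hold with the factors $2$ removed.

\emph{Step 2: the repairs.} Given $S$, put $\mathbf H(\theta)\triangleq\mathbf F_S(\theta)\mathbf F_S(\theta)^\TT$. Call $\theta$ \emph{weak} if
\begin{equation}\label{eq:weak}
\det\mathbf H(\theta)-B^{-4}\tr\adj\mathbf H(\theta)\le0 .
\end{equation}
This means that $\mathbf H(\theta)$ is singular or $\tr\mathbf H(\theta)^{-1}\ge B^4$. Thus $\smin(\mathbf F_S(\theta))\le\sqrt qB^{-2}\le B^{-1}$ at weak points, and $\smin(\mathbf F_S(\theta))>B^{-2}$ at the others.

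By (P1) and (P2), every weak point $\theta$ has a direction $v$ whose line contains no other weak point and for which
\begin{equation}\label{eq:cure}
\smin\big(\mathbf F_S(\theta)+B^{-3}\bm\Psi_v\mathbf E_S\big)>B^{-3}M^{-5}.
\end{equation}
Call the line in the first such direction \emph{active}. Every active line contains exactly one weak point, and every weak point lies on exactly one active line. Let $\varphi_\lambda(S)\in\{0,1\}$ indicate that the line $\lambda$, of direction $v(\lambda)$, is active. Define
\begin{equation}\label{eq:K}
(\tilde{\mathbf K}_S\bm e)_\theta\triangleq\bm\Theta(\theta)\bm e_\theta
+B^{-3}\sum_{\lambda\ni\theta}\varphi_\lambda(S)\bm\Psi_{v(\lambda)}\sum_{\theta'\in\lambda}\bm e_{\theta'} .
\end{equation}
Lines of one direction are disjoint, so the second term is an operator of norm at most $2nM^2B^{-3}\le M^3B^{-3}$. Its restriction from weak points to weak points is block diagonal.

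Let $\bm e\in\mathcal R_S$, let $\bm e''$ be its part on the weak points and $\bm e'$ the rest, and put $y\triangleq\|\tilde{\mathbf K}_S\bm e\|$. The rows of \eqref{eq:K} at the non-weak and at the weak points give, respectively,
\begin{align*}
B^{-2}\|\bm e'\|&\le y+M^3B^{-3}\|\bm e\|,\\
B^{-3}M^{-5}\|\bm e''\|&\le y+M^3B^{-3}\|\bm e'\| .
\end{align*}
Hence $\|\bm e\|\le(M^5B^3+2M^8B^2)y+2M^{11}B^{-1}\|\bm e\|$. Since $B\ge M^{12}$, we obtain
\begin{equation}\label{eq:stab}
\|\bm e\|\le B^4\|\tilde{\mathbf K}_S\bm e\| .
\end{equation}

\emph{Step 3: deciding whether a line is active.} We show that $\varphi_\lambda(S)$ is computed from $(x_1,\dots,x_n)$ in depth $\Delta=O(\log^{c_0}n)$, where $c_0$ and the implied constant do not depend on $M\le2^n$. The rounded matrices are hard-wired. All matrices, degrees, and bit lengths below are polynomial in $n$, and we compose a constant number of stages covered by (F2).

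First, $\mathcal N_T$ is the kernel of the symmetric matrix $\mathbf N\triangleq\Gam_T''^{\,\TT}\bm\Pi_T\Gam''_T$, where $\bm\Pi_T$ is as in Appendix~\ref{app:base}. This matrix is obtained from Gram matrices of $\Gam$ after zeroing the rows outside $T$. If its characteristic polynomial is $x^p\psi(x)$, the projection onto $\mathcal N_T$ is $\psi(\mathbf N)/\psi(0)$. By \eqref{eq:E}, this gives $\mathbf E_S\mathbf E_S^\TT$, and hence $\mathbf H(\theta)$ for any $\theta$.

Next, along a line $\theta+j\bm1_v$, the left side of \eqref{eq:weak} is a polynomial in $j$ of degree at most $2Dq$. We compute it by interpolation and, unless it is constant, approximate its roots. The first point $j$ of a maximal run of consecutive weak points either starts the line or has a root in $(j-1,j]$. So the first two points of every run are among polynomially many candidates, namely the first two points of the line and the integers within distance $3$ of an approximate root. Testing \eqref{eq:weak} on the candidates decides whether the line has exactly one weak point, and finds that point.

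Apply this procedure to $\lambda$. If it finds a unique weak point, apply it in parallel to all $2n$ lines through that point. Condition \eqref{eq:cure} says that a rational symmetric matrix is positive definite, which we test by its leading minors. These results determine $\varphi_\lambda(S)$.

\emph{Step 4: the program.} The workspace consists of a copy of $\bm e$ and, for each line $\lambda$, five registers of $h$ coordinates. The input map $\tilde{\mathbf J}$ places $\sum_{\theta\in\lambda}\bm e_\theta$ in the first register and zero in the others. For each line, run the instructions from (F3) for $\varphi_\lambda$ on its five registers. An instruction that reads $x_i$ is a step owned by client $i$. The second register then holds $\varphi_\lambda(S)\sum_{\theta\in\lambda}\bm e_\theta$, so a fixed output map $\tilde{\mathbf Q}$ produces \eqref{eq:K}. We have $\|\tilde{\mathbf J}\|\le\sqrt{1+2nM}\le B$ and $\|\tilde{\mathbf Q}\|\le2B$. Put $\mathbf J\triangleq\tilde{\mathbf J}/B$ and $\mathbf Q\triangleq\tilde{\mathbf Q}/(2B)$. By \eqref{eq:stab}, we may take $\Lambda=2B^6$.

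Let $M$ be the least power of two above $n^54^\Delta$, which is at most $2^n$ for large $n$. Every load is at most
\[
5h\cdot4^\Delta\cdot2nDM^{2D-1}\le Nh,
\]
and we raise it to $Nh$ with identity steps. Then $L\le nNh$, and $N$, $L$, and $\Lambda$ are all $M^{O(D)}=2^{O(\log^{c_0+1}n)}$. This completes the proof.

\end{document}
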